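# Coresets Without Curvature, Extremal Ellipsoids, and Contact Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clarkson showed that maximizing a concave function in a simplex admits coresets of size $K$ with duality gap at most $2C_f/K$, where $C_f$ measures curvature. For ellipsoid problems $C_f$ is infinite. Here curvature is replaced by a degree of homogeneity $D$, and his construction is shown to achieve the gap ratio $K/(K+1-D)$, which is best possible for integer $D$. His bound is the limit $D\to1$. In particular, any full-dimensional compact set in $\mathbb R^d$ has $K$ points whose smallest ellipsoid covers the set after dilation by $\sqrt{(K+1)/(K-d)}$. It follows that every convex body is within a factor $1+\epsilon$ of a body that touches its smallest enclosing ellipsoid in about $d/(2\epsilon)$ points. The previous bound, $O(d/\epsilon^2)$, used the solution of the Kadison–Singer problem. Random polytopes show that the new bound is optimal, including the constant $1/2$, whenever $1/d\ll\epsilon\ll1$.

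## 1 Introduction

Let $f$ be a concave function on the simplex $S\subset\mathbb R^n$ spanned by the basis vectors $e(1),\dots,e(n)$. The problem $\max_{x\in S}f(x)$ has the Wolfe dual objective

$$w(x):=f(x)+\max_i\nabla f(x)_i-x^T\nabla f(x).$$

For an index set $N$, let $S_N$ be the corresponding face, and $x_N$ a maximizer of $f$ on it. Clarkson [Cla08] calls $N$ a *coreset* when the gap $w(x_N)-f(x_N)$ is small. The definition leaves no freedom to choose weights: the exact solution of the subproblem must nearly solve the whole problem.

His Algorithm 5.1 alternates Frank-Wolfe steps with "away" steps, and finds $K$ indices with gap at most $2C_f/K$. For enclosing balls this is optimal in the leading term. Enclosing ellipsoids are also on his list of problems, but there $f$ is a log-determinant, $C_f=\infty$, and the bound says nothing. *Is the construction still optimal when the curvature is infinite, and if so, what determines the size of the coreset?*

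The answer given here is that the size is determined by a degree. Suppose that maximizing $f$ amounts to maximizing a function $P$ that is homogeneous of degree $D$ and convex in each single coordinate. Put

$$\rho_i(x):=\frac{\nabla P(x)_i}{D\,P(x)},\qquad \rho(x):=\max_i\rho_i(x),\qquad \bar\rho_K:=\frac{K}{K+1-D}.$$

When $f=\log P$, the gap $w(x)-f(x)$ equals $D(\rho(x)-1)$. Figure 1 shows Clarkson's procedure with a stopping rule in these terms.

> **Algorithm 1.1.** *Given $K>D-1$, a tolerance $\gamma\ge0$, and a set $N$ with $|N|\le K$ and $P(x_N)>0$, repeat:*
>
> 1. *If $\rho(x_N)\le(1+\gamma)\bar\rho_K$, return $N$.*
> 2. *Add to $N$ an index $j$ maximizing $\rho_j(x_N)$.*
> 3. *If now $|N|>K$, delete the index in $N$ at which the new $x_N$ is smallest.*

Figure 1. Coresets by exchange

The results are as follows.

- The algorithm halts even for $\gamma=0$, and $\bar\rho_K$ is exactly the worst case for every integer $D$. The bound $2C_f/K$ is a limiting case (§2).
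- Enclosing ellipsoids have coresets with dilation $\sqrt{(K+1)/(K-d)}$, or $\sqrt{K/(K-d+1)}$ for symmetric sets. The latter is attained precisely when $\mathbb R^d$ has an equiangular tight frame of $K+1$ vectors (§3).
- Inscribed ellipsoids of arbitrary polytopes have coresets of $7d+4d/\epsilon$ halfspaces (§4).
- The enclosing bounds are asymptotically optimal for all $d\ll K\ll d^2$, even if the $K$ points may be anywhere in the convex hull of the input (§5).
- Approximating a convex body within $1+\epsilon$ requires $\Theta(\min\{d/\epsilon,d^2\})$ contact points in the worst case. For enclosing ellipsoids and $1/d\ll\epsilon\ll1$, the number is $(1+o(1))\,d/(2\epsilon)$ (§6).

### 1.1 Coresets for Ellipsoids

The exchange argument goes back to the optimal coresets for balls of Bădoiu and Clarkson [BC08]. For ellipsoids, earlier work has mostly asked for a subset that preserves the optimal *volume* within $(1+\epsilon)^d$. Frank-Wolfe methods give subsets of size $O(d\log\log d+d/\epsilon)$ [KY05, Tod16], and Bhaskara *et al.* obtain $O(d/\epsilon)$ [BMV23]. Friedland has a bound of the same kind for a functional version of the inscribed ellipsoid [Fri26]. Such a guarantee is weaker than the one here, since it allows one axis of the ellipsoid to be badly wrong.

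The closest precedent is the analysis of local search for D-optimal design by Madan *et al.* [MSTX19]; see also [BMV23, Lemma 3.4]. The ratio $K/(K-d+1)$ already appears there, for $K$ *equally weighted* vectors. That gives a sparse point with small gap. As [Cla08, §4] points out, the support of such a point need not be a coreset. The geometric application below needs a coreset.

Zhao and Freund [ZF23] have used a degree of homogeneity in place of curvature for a different purpose, bounding the Frank-Wolfe convergence rate for self-concordant barriers.

### 1.2 Contact Points

Write $E(X)$ for the smallest ellipsoid containing $X$, and $J(H)$ for the largest ellipsoid in a convex body $H$. The *contact points* of $H$ with either ellipsoid are the points common to the two boundaries. John's criterion [Joh48, Bal92] says that the unit ball $\mathbb B$, if it contains $H$ (or is contained in $H$), equals $E(H)$ (or $J(H)$) exactly when there are contact points $u_i$ and weights $\omega_i\ge0$ with

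$$\sum_i\omega_iu_i=0,\qquad\sum_i\omega_iu_iu_i^T=I,\qquad\text{and hence}\quad\sum_i\omega_i=d. \tag{1}$$

At most $d(d+3)/2$ points are needed, and a typical body has that many [Gru88].

Rudelson showed that far fewer suffice after a perturbation. Say that $H$ is *within $\lambda$* of $C$ if their Banach–Mazur distance is at most $\lambda$, that is, some affine image of $H$ lies in $C$ and contains a translate of $C/\lambda$. Every body is within $1+\epsilon$ of one with $O(d\log d/\epsilon^2)$ contact points [Rud97, Rud99]. Srivastava removed the logarithm for symmetric bodies [Sri12]. Friedland and Youssef removed it in general, using the solution of the Kadison–Singer problem [FY19]. In the other direction, Rudelson showed that $(1+c/\lambda^2)d$ points can be necessary at distance $\lambda$ [Rud97]. This lower bound does not grow as $\lambda\to1$.

Those upper bounds come from approximating (1) in operator norm, which is the source of $\epsilon^{-2}$. A coreset avoids this cost. Its ellipsoid must nearly contain the body, but need not be within $1+\epsilon$ of the original ellipsoid.

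### 1.3 Outline

Section 2 analyzes Algorithm 1.1, and Figure 2 lists some cases that it covers. Sections 3 and 4 treat enclosing and inscribed ellipsoids. Section 5 constructs the hard polytopes, and §6 draws the conclusions for contact points.

Throughout, $d\ge2$, and $\lambda\circ E$ is the dilation of an ellipsoid $E$ about its center. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

| Problem | $P(x)$ | $D$ | Guarantee for $K$ indices |
|---|---|---|---|
| Enclosing ball | $\sum_{i<j}x_ix_j\lVert p_i-p_j\rVert^2$ | $2$ | dilation $\sqrt{(K+1)/(K-1)}$ |
| Centered ellipsoid | $\det\sum_i x_iv_iv_i^T$ | $d$ | dilation $\sqrt{K/(K-d+1)}$ |
| Ellipsoid | the same, with $v_i=(p_i,1)$ | $d+1$ | dilation $\sqrt{(K+1)/(K-d)}$ |
| D-optimal design, $A_i\succeq0$ | $\det M$, where $M=\sum_ix_iA_i$ | $d$ | $\operatorname{tr}M^{-1}A_i\le dK/(K-d+1)$ |
| Smooth concave $f$ | see §2.3 | $\to1$ | gap $2C_f/K$ |

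Figure 2. Problems and their degrees

## 2 Coresets Via the Degree

### 2.1 The Measure $D$

**Definition 2.1.** *For real $D>1$, a continuous function $P:\mathbb R^n_{\ge0}\to[0,\infty)$ is* coordinate-convex of degree $D$ *if $P(tx)=t^DP(x)$ for $t>0$, it is continuously differentiable wherever it is positive, and it is convex in each coordinate separately.*

Every homogeneous polynomial of degree $D$ with nonnegative coefficients qualifies. Concavity on $S$ plays no part in constructing the coreset. It is needed only to interpret a small gap as near-optimality.

Let $x\in S$ have $P(x)>0$. Euler's identity gives $\sum_ix_i\rho_i(x)=1$. The first-order conditions at $x=x_N$ therefore read

$$\rho_i(x_N)\le1\ \text{ for } i\in N,\quad\text{with equality if }(x_N)_i>0. \tag{2}$$

Convexity in coordinate $i$ gives

$$P(x+te(i))\ge P(x)\,(1+tD\rho_i(x))\quad\text{for }t\ge-x_i. \tag{3}$$

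### 2.2 Gap Bounds

Fix an integer $K>D-1$, and call a point of $S$ *sparse* if it has at most $K$ nonzero entries.

**Lemma 2.2.** *Let $|N|\le K$, let $x\in S_N$ have $P(x)>0$, and let $y:=x_{N\cup\{j\}}$. If $|N\cup\{j\}|\le K$, put $y':=y$. Otherwise choose $i\in N\cup\{j\}$ with $y_i$ smallest, and put $y':=(y-y_ie(i))/(1-y_i)$. Then $y'$ is sparse, and*

$$P(y')\ge P(x)\left[1+\frac D{K+1}\left(\frac{\rho_j(x)}{\bar\rho_K}-1\right)\right].$$

*The inequality is strict unless $y$ has $K+1$ equal nonzero entries.*

*Proof.* Compare $y$ with $\frac K{K+1}(x+e(j)/K)$. By (3) and homogeneity,

$$P(y)\ge P(x)\left(1+\frac{D\rho_j(x)}K\right)\left(\frac K{K+1}\right)^D. \tag{4}$$

Let $a\le1/(K+1)<1/D$ be the weight deleted, with $a=0$ if there is no deletion. If $a>0$, then $\rho_i(y)=1$ by (2). So in all cases (3) gives

$$P(y')\ge\phi(a)P(y),\qquad\text{where }\phi(a):=\frac{1-Da}{(1-a)^D}.$$

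The logarithmic derivative of $\phi$ is $D/(1-a)-D/(1-Da)$, which is negative on $(0,1/D)$. Hence

$$P(y')\ge P(y)\,\frac{K+1-D}{K+1}\left(\frac{K+1}K\right)^D, \tag{5}$$

strictly unless $a=1/(K+1)$. In the product of (4) and (5) the $D$'th powers cancel, leaving the stated factor. □

**Theorem 2.3.** *Let $P$ be coordinate-convex of degree $D$, and positive at some sparse point. Then Algorithm 1.1 halts. In particular, some $N$ with $|N|\le K$ has*

$$\rho(x_N)\le\frac K{K+1-D}.$$

*For $\gamma>0$ and initial set $N_0$, the number of exchanges is at most*

$$\frac{\log\left(\max_SP/P(x_{N_0})\right)}{\log\left(1+\gamma D/(K+1)\right)}.$$

*For integers $K\ge D\ge2$, the ratio $K/(K+1-D)$ cannot be lowered.*

*Proof.* By Lemma 2.2, each exchange multiplies $P(x_N)$ by more than $1+\gamma D/(K+1)$. This gives the count. It also shows, for $\gamma=0$, that no set recurs.

For the last claim, let $P$ be the elementary symmetric polynomial $\sigma_D$ in $K+1$ variables, whose logarithm is concave. If $x_j=0$ and $P(x)>0$, Newton's inequalities in the other $K$ variables give $\sigma_D(x)/\sigma_{D-1}(x)\le(K+1-D)/(DK)$. Thus $\rho_j(x)=\sigma_{D-1}(x)/(D\sigma_D(x))\ge\bar\rho_K$. □

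### 2.3 Recovering $C_f$

Let $f$ be concave and twice continuously differentiable on $S$. The definition of $C_f$ in [Cla08] implies

$$(e(i)-x)^T\nabla^2f(x)(e(i)-x)\ge-2C_f.$$

For large $\Lambda$, extend $F:=\Lambda+f$ from $S$ to the orthant, homogeneously of degree one. At $x\in S$, its derivatives in direction $e(i)$ satisfy

$$F'=\Lambda+f(x)+(e(i)-x)^T\nabla f(x),\qquad F''\ge-2C_f.$$

The power $P:=F^D$ is coordinate-convex if $(D-1)F'^2+FF''\ge0$. Since $F$ and $F'$ are $\Lambda+O(1)$, this holds for a suitable $D=1+(2C_f+o(1))/\Lambda$. Here $\rho=(\Lambda+w)/(\Lambda+f)$. By Lemma 2.2, a best sparse point $x$, which does not depend on $\Lambda$, satisfies

$$w(x)-f(x)\le(\Lambda+f(x))\,\frac{D-1}{K+1-D}\longrightarrow\frac{2C_f}K\qquad(\Lambda\to\infty).$$

This is the bound of [Cla08, Theorem 5.2].

For balls no limit is needed. The polynomial in Figure 2 is the usual dual objective. With $c:=\sum_ix_ip_i$ and $r^2:=P(x)$, it has $\rho_i=(\|p_i-c\|^2+r^2)/(2r^2)$. This gives the dilation listed there.

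## 3 Enclosing Ellipsoids

For $v_1,\dots,v_n$ spanning $\mathbb R^d$, let $M(x):=\sum_ix_iv_iv_i^T$ and $P(x):=\det M(x)$. By the Cauchy–Binet formula, $P$ has nonnegative coefficients. Its degree is $d$, and

$$\rho_i(x)=v_i^TM(x)^{-1}v_i/d.$$

By (2) and John's criterion, $\{v: v^TM(x_N)^{-1}v\le d\}$ is the smallest ellipsoid containing the points $\pm v_i$, $i\in N$.

For general points $p_i\in\mathbb R^d$, take $v_i:=(p_i,1)$, so that $D=d+1$. Let $c$ and $\Sigma$ be the mean and covariance of the $p_i$ under the weights $x$. Then

$$(d+1)\rho_i(x)=1+(p_i-c)^T\Sigma^{-1}(p_i-c).$$

At $x=x_N$, the smallest ellipsoid containing the $p_i$, $i\in N$, is

$$\{p:(p-c)^T\Sigma^{-1}(p-c)\le d\}. \tag{6}$$

**Theorem 3.1.** *Let $X\subset\mathbb R^d$ be compact and not contained in a hyperplane. For each $K\ge d+1$ there is $X'\subset X$ with $|X'|\le K$ and*

$$X\subset\sqrt{\frac{K+1}{K-d}}\circ E(X').$$

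*If $X=-X$ and $K\ge d$, then some set $X'$ of at most $K$ antipodal pairs achieves the factor $\sqrt{K/(K-d+1)}$.*

*Proof.* By compactness, choose $K$ points of $X$, repetitions allowed, and weights $x$ on them, to maximize $P$. Apply Lemma 2.2 to these points and any further $p_j\in X$. Maximality forces $\rho_j(x)\le\bar\rho_K$. For $D=d$ this is the symmetric claim. For $D=d+1$ it says

$$(p_j-c)^T\Sigma^{-1}(p_j-c)\le\frac{(d+1)K}{K-d}-1=d\,\frac{K+1}{K-d}.\qquad□$$

For finite $X$, start Algorithm 1.1 from a greedy basis, whose determinant is within a factor $D!$ of the largest [ÇM09]. By Cauchy–Binet, $\log(\max_SP/P(x_{N_0}))=O(d\log d)$. So $O(K\log d/\gamma)$ exchanges suffice for $0<\gamma\le1$. Since

$$\frac{\bar\rho_K}{\bar\rho_{K+1}}=1+\frac{D-1}{(K+1)(K+1-D)},$$

allowing one extra point yields the dilation of the theorem after a number of exchanges polynomial in $K$.

### 3.1 The Case of Equality

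Unit vectors $v_1,\dots,v_{K+1}\in\mathbb R^d$ form an *equiangular tight frame* if $\sum_iv_iv_i^T=\frac{K+1}dI$ and $|v_i^Tv_j|$ has a single value $\mu$ for $i\ne j$. Necessarily $\mu^2=(K+1-d)/(dK)$.

**Theorem 3.2.** *Let $P(x)=\det M(x)$ for vectors spanning $\mathbb R^d$, and let $K\ge d$. Call the vectors* extremal *if $\rho(x_N)\ge K/(K-d+1)$ whenever $|N|\le K$ and $P(x_N)>0$. Every equiangular tight frame of $K+1$ vectors is extremal. Every extremal family contains a linear image of such a frame.*

*Proof.* For such a frame, $x_j=0$ implies $v_j^TM(x)v_j=\mu^2$. By Cauchy–Schwarz, $v_j^TM(x)^{-1}v_j\ge\mu^{-2}=d\bar\rho_K$.

Conversely, let $x=x_N$ be a best sparse point of an extremal family. By Lemma 2.2, $\rho(x)\le\bar\rho_K$, so some $j$ has $\rho_j(x)=\bar\rho_K$. The lemma then holds with equality, and $y$ is uniform on a set $N^*$ of $K+1$ indices. Thus any $i\in N^*$ may be the deleted index, and the uniform point $y'$ on $N^*\setminus\{i\}$ is also a best sparse point.

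Change coordinates so that $M(y)=I/d$. By (2), the $v_i$ with $i\in N^*$ are unit vectors. With $\alpha:=(K+1)/d$, we have $M(y')=(\alpha I-v_iv_i^T)/K$. For $l\in N^*\setminus\{i\}$, condition (2) at $y'$ gives

$$1=\rho_l(y')=\frac K{K+1}\left(1+\frac{(v_i^Tv_l)^2}{\alpha-1}\right).$$

So $|v_i^Tv_l|$ is the same for all pairs. □

The non-symmetric bound is also attained in infinitely many dimensions. Let $G$ be the $r$'th Kronecker power, $r\ge2$, of the $4\times4$ matrix with $-1$ on the diagonal and $+1$ elsewhere. Then $(I+2^{-r}G)/2$ is an orthogonal projection of rank $d+1=(4^r+(-2)^r)/2$. Up to scale, its $K+1=4^r$ columns are an equiangular tight frame for its range. Each column sums to one, so the columns are the lifts of $K+1$ points of a $d$-dimensional affine space.

## 4 Inscribed Ellipsoids

For symmetric polytopes, polarity turns Theorem 3.1 into a statement about inscribed ellipsoids. In general the center moves, and polarity fails. The exchange argument still works, with different estimates for its two steps.

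Let $Q=\bigcap_{i\le n}F_i$ be a full-dimensional polytope, where the $F_i$ are halfspaces. Put $Q_N:=\bigcap_{i\in N}F_i$.

**Theorem 4.1.** *For $K\ge7d$ there is $N$ with $|N|\le K$ such that $Q_N$ is bounded and*

$$\frac{K+1-7d}{K+1-3d}\circ J(Q_N)\subset Q.$$

The estimates use the function

$$\psi(s):=s-\log(1+s)=s^2\int_0^1\frac{\tau\,d\tau}{1+\tau s},\qquad s>-1.$$

It increases on $[0,\infty)$. The integral shows that $\psi(s)/s^2$ is decreasing, and that $\psi(s)\ge s^2/(2+2s)$ for $s\ge0$.

**Lemma 4.2.** *Suppose $J(Q_N)=\mathbb B$. Let $u_l$ be the outer unit normal of $F_l$, and let $\omega_l$, $l\in N$, be weights satisfying (1) that vanish unless $F_l$ is tangent to $\mathbb B$. Let $E=z+B\mathbb B$ with $B\succ0$.*

*(a) If $E\subset Q_N\cap\{p:u^Tp\le1-\delta\}$, where $\|u\|=1$ and $\delta>0$, then $\log\det B\le-\psi(\delta/2)$.*

*(b) If $E\subset Q_{N\setminus\{i\}}$ and $\omega_i\le\omega<1/3$, then $\log\det B\le\psi(2\omega/(1-3\omega))$.*

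*Proof.* In case (a), let $i$ be a dummy index of weight zero. Put $s_l:=u_l^Tz$ and $t:=\|Bu_i\|+s_i-1$. For $l\ne i$ of positive weight, $\|Bu_l\|\le1-s_l$. Let $b_1,\dots,b_d$ be the eigenvalues of $B$. We claim that

$$\log\det B\le\omega_it-\max\Big\{\sum_k\psi(b_k-1),\ (1-\omega_i)\psi(\|z\|)\Big\}. \tag{7}$$

By (1), $\operatorname{tr}B\le\sum_l\omega_l\|Bu_l\|\le d+\omega_it$. Since $\log\det B=\operatorname{tr}B-d-\sum_k\psi(b_k-1)$, this gives the first bound in (7).

For the second, Jensen's inequality gives $u_l^T(\log B)u_l\le\log\|Bu_l\|$. Summing with weights $\omega_l$, and using $\sum_l\omega_ls_l=0$,

$$\log\det B\le\sum_{l\ne i}\omega_l\log(1-s_l)+\omega_i(t-s_i)=\omega_it-\sum_{l\ne i}\omega_l\psi(-s_l).$$

For $z\neq0$ we have $\psi(-s_l)\ge s_l^2\,\psi(\|z\|)/\|z\|^2$, and (1) gives $\sum_{l\ne i}\omega_ls_l^2\ge(1-\omega_i)\|z\|^2$. This proves (7).

In case (a), $\|Bu\|+u^Tz\le1-\delta$. So either $\min_kb_k\le1-\delta/2$ or $\|z\|\ge\delta/2$. Since $\psi(-s)\ge\psi(s)$ for $0\le s<1$, the claim follows from (7).

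In case (b), let $m:=\max\{\max_kb_k-1,\|z\|\}$. Then $t\le2m$, and (7) gives

$$\log\det B\le2\omega m-(1-\omega)\psi(m).$$

The right side is largest at $m_0=2\omega/(1-3\omega)$. There it equals $(1-\omega)\big(m_0^2/(1+m_0)-\psi(m_0)\big)$, which is at most $\psi(m_0)$. □

*Proof of Theorem 4.1.* Put $\omega:=d/(K+1)$. If $Q_N$ is bounded and $|N|>K$, some index has weight at most $\omega$. By (b), deleting it keeps the volumes of inscribed ellipsoids bounded, and so keeps the polyhedron bounded. Hence there are sets with $|N|\le K$ and $Q_N$ bounded. Choose one that minimizes $\operatorname{vol}J(Q_N)$, and take coordinates in which $J(Q_N)=\mathbb B$.

Suppose $F_j=\{p:u^Tp\le1-\delta\}$ with $\|u\|=1$ and $\delta>0$. Adding $j$ lowers $\log\operatorname{vol}J$ by at least $\psi(\delta/2)$, by (a). By minimality, the new set has $K+1$ indices. Deleting its lightest index raises $\log\operatorname{vol}J$ by at most $\psi(2\omega/(1-3\omega))$, by (b) in suitable coordinates. Minimality now gives

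$$\delta\le\frac{4\omega}{1-3\omega}=\frac{4d}{K+1-3d}.\qquad□$$

## 5 Lower Bounds via Random Polytopes

The examples of §3.1 exist only for special parameters, and they concern only subsets of the given points. The next theorem has neither restriction.

**Theorem 5.1.** *For every $\eta\in(0,1)$ there is $A$ such that, if $Ad\le K\le d^2/A$, some full-dimensional polytope $C=-C\subset\mathbb R^d$ has the following properties. For any $q_1,\dots,q_K\in C$:*

*(a) if $M=\sum_kx_kq_kq_k^T$ is nonsingular, where $x$ is a probability vector, then*

$$\max_{v\in C}v^TM^{-1}v\ge d\left(1+(1-\eta)\frac dK\right);$$

*(b) some ellipsoid centered at $0$ contains all the $q_k$, and has volume at most $e^{-(1-\eta)d^2/(4K)}\operatorname{vol}E(C)$.*

The polytope is of the kind introduced by Gluskin [Glu81]. Fix an integer $L\ge2$, put $n:=LK$, and let $C:=\operatorname{conv}\{\pm v_1,\dots,\pm v_n\}$, for independent uniformly random unit vectors $v_i$.

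In this section, limits are taken as $K/d\to\infty$ and $K/d^2\to0$. The $O(\cdot)$ and $o(\cdot)$ terms may depend on $L$, but are uniform over index sets. Write

$$\theta:=d/K,\qquad T_i:=v_iv_i^T-I/d,\qquad\Gamma_{ij}:=\operatorname{tr}T_iT_j=(v_i^Tv_j)^2-1/d,\qquad R:=\frac dn\sum_{i\le n}v_iv_i^T.$$

### 5.1 Tail Estimates

Three known facts are used, with absolute constants $c_0,c_1>0$.

**(F1)** [BMMP23, Lemma 2.1]. With probability at least $1-1/n-2e^{-c_0n}$,
$$\|\Gamma-(1-1/d)I\|\le c_1\left(1/d+\sqrt n/d+n/d^2\right).$$

**(F2)** [Ver18, Theorem 4.6.1]. For a fixed index set $U$, with probability at least $1-2e^{-t^2}$, every unit vector $u$ satisfies
$$\Big|\Big(d\sum_{i\in U}(u^Tv_i)^2\Big)^{1/2}-\sqrt{|U|}\Big|\le c_1(\sqrt d+t).$$

**(F3)** [MS86, §6.5]. For $d\ge3$, a function of any number of independent uniform unit vectors in $\mathbb R^d$, which is $1$-Lipschitz for the Euclidean product metric, exceeds its median by more than $t$ with probability at most $c_1e^{-c_0dt^2}$.

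**Lemma 5.2.** *With probability $1-o(1)$, all of the following hold.*

*(i) $\|\Gamma-I\|=O(\sqrt K/d)$ and $\|R-I\|=o(1)$.*

*(ii) Every nonempty $U$ has $\big\|\sum_{i\in U}v_iv_i^T\big\|=O\big(1+|U|\log(en/|U|)/d\big)$.*

*(iii) For every $N$ of size $K$, there are symmetric traceless $W_0,W_1$ with*

$$\theta\sum_{i\in N}T_i=W_0+W_1,\qquad\|W_0\|=O(\sqrt\theta),\qquad\|W_1\|_F=O(1).$$

*Proof.* Part (i) follows from (F1), and from (F2) with $t=\sqrt d$. For (ii), apply (F2) to each of the at most $(en/s)^s$ sets of size $s$, with $t^2=d+2s\log(en/s)$. The total failure probability is at most $2e^{-d}$.

For (iii), let $G_N$ be the $K\times d$ matrix with rows $\sqrt\theta\,v_i^T$, $i\in N$. Then $G_N^TG_N-I=\theta\sum_{i\in N}T_i$. Let $\mathcal G$ be the set of $K\times d$ matrices whose singular values are all within $2c_1\sqrt\theta$ of $1$.

The Frobenius distance from $G_N$ to $\mathcal G$ is a $\sqrt\theta$-Lipschitz function of the $v_i$. By (F2) its median is zero. By (F3) it exceeds $t$ with probability at most $c_1e^{-c_0Kt^2}$. There are at most $(eL)^K$ sets $N$, so some $t=O(1)$ serves for all of them.

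Thus $G_N=G+Z$ with $G\in\mathcal G$ and $\|Z\|_F=O(1)$. Take $W_0$ and $W_1$ to be the traceless parts of $G^TG-I$ and of $G^TZ+Z^TG+Z^TZ$. Passing to the traceless part at most doubles the operator norm, and does not increase the Frobenius norm. □

From now on, fix vectors with these properties.

### 5.2 An Ellipsoid Through Any $K$ Vertices

The next lemma passes a nearly round ellipsoid through *every* set of $K$ vertices. As in work on ellipsoid fitting [BMMP23], the interpolation is done by inverting $\Gamma$. The additional difficulty is that an adversarial set can give $\theta\sum_{i\in N}T_i$ some large eigenvalues. These lie in $W_1$, which is discarded before interpolating.

**Lemma 5.3.** *For every $N$ of size $K$ there is a symmetric traceless $W$ with*

$$v_i^TWv_i=\theta\ \ (i\in N),\qquad\|W\|=o(1),\qquad\|W\|_F^2\le(1+o(1))\,\theta d.$$

*Proof.* For $a\in\mathbb R^N$ put $T(a):=\sum_{i\in N}a_iT_i$. Then $T^*T$ is the principal submatrix $\Gamma_N$. So by (i), $T$ and $T^*$ have norm $1+o(1)$, for the Euclidean and Frobenius norms. For traceless $W$, the $i$'th entry of $T^*(W)$ is $v_i^TWv_i$.

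Let $\mathbf e$ be the all-ones vector, and define the residual

$$r:=\theta\mathbf e-T^*(W_0)=\theta(I-\Gamma_N)\mathbf e+T^*(W_1).$$

The first expression gives $\|r\|_\infty=O(\sqrt\theta)$. The second gives

$$\|r\|_2\le\theta\cdot O(\sqrt K/d)\cdot\sqrt K+O(1)=O(1).$$

Put $W:=W_0+T(\Gamma_N^{-1}r)$, so that $T^*(W)=\theta\mathbf e$. This matrix differs from $\theta T(\mathbf e)$ by $O(1)$ in Frobenius norm. Since $\|\theta T(\mathbf e)\|_F^2=(1+o(1))\theta d$ and $\theta d\to\infty$, the Frobenius bound follows.

For the operator norm, we have $\|W_0\|=o(1)$ and $\|T(\Gamma_N^{-1}r-r)\|_F=o(1)$. It remains to bound

$$\|T(r)\|\le\max_{\|u\|=1}\sum_{i\in N}|r_i|(u^Tv_i)^2+\frac{\|r\|_1}d.$$

The last term is $O(\sqrt K/d)$. Number $N$ so that $|r_1|\ge\dots\ge|r_K|$. By (ii), for every $s\le K$,

$$\sum_{i\le s}(u^Tv_i)^2=O\Big(1+\frac1d\sum_{i\le s}\log\frac{en}i\Big).$$

Now sum by parts, and apply Cauchy–Schwarz with $\sum_{i\le n}\log^2(en/i)\le5n$:

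$$\sum_i|r_i|(u^Tv_i)^2=O\Big(\|r\|_\infty+\frac1d\sum_i|r_i|\log\frac{en}i\Big)=O\Big(\sqrt\theta+\frac{\sqrt K}d\Big)=o(1).\qquad□$$

For nearly round ellipsoids, each point of $C$ is dominated by a single vertex.

**Lemma 5.4.** *Each $q\in C$ has an index $i(q)$ such that $q^TYq\le v_{i(q)}^TYv_{i(q)}$ for every symmetric $Y$ with $\|Y-I\|\le1/12$.*

*Proof.* By scaling, assume $q=\sum_j\pm a_jv_j$ with $a_j\ge0$ and $\sum_ja_j=1$. Let $i=i(q)$ maximize $a_i$. By Lemma 5.2(i), eventually $|v_j^Tv_l|\le1/2$ for all $j\ne l$. So the numbers $g_{jl}:=v_j^TYv_l$ satisfy $|g_{jj}-1|\le1/12$, and $|g_{jl}|\le7/12$ for $j\ne l$. Hence

$$q^TYq-g_{ii}\le\sum_{j,l}a_ja_l(|g_{jl}|-g_{ii})\le\frac16\sum_{j\ne i}a_j^2-\frac13\sum_{j\ne l}a_ja_l\le0,$$

where the last step uses $a_j^2\le a_ia_j$. □

*Proof of Theorem 5.1.* Choose $L$ so that $(1+\sqrt{2/L})^2<1+\eta$ and $4/L<\eta$. Given $q_1,\dots,q_K$, let $N$ be a set of size $K$ containing every $i(q_k)$, and take $W$ from Lemma 5.3. By Lemma 5.4,

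$$q_k^T(I-sW)q_k\le1-s\theta\qquad\text{for }s=1,2\text{ and all }k. \tag{8}$$

Also $\operatorname{tr}R=d$, and $\|R-I\|_F^2=(d/n)^2\,\mathbf e^T\Gamma\mathbf e\le2\theta d/L$.

*(a)* Put $Y:=I-2W$ and $\beta:=\max_iv_i^TM^{-1}v_i/d$. Then $\operatorname{tr}RM^{-1}\le d^2\beta$, and $\operatorname{tr}MY\le1-2\theta$ by (8). Cauchy–Schwarz, applied to $M^{-1/2}R^{1/2}$ and $M^{1/2}Y^{1/2}$, gives

$$\operatorname{tr}R^{1/2}Y^{1/2}\le d\sqrt{\beta(1-2\theta)}.$$

On the other hand, $\|R^{1/2}-I\|_F\le\|R-I\|_F$. Because $\|W\|=o(1)$, also $\|Y^{1/2}-I\|_F\le(1+o(1))\|W\|_F$. Since $\operatorname{tr}R=\operatorname{tr}Y=d$,

$$\operatorname{tr}R^{1/2}Y^{1/2}=d-\tfrac12\|R^{1/2}-Y^{1/2}\|_F^2\ge d\left(1-\tfrac12(1+\eta)\theta\right)$$

once the $o(1)$ terms are small enough. Therefore

$$\beta\ge\frac{1-(1+\eta)\theta}{1-2\theta}\ge1+(1-\eta)\theta.$$

*(b)* By (8), the ellipsoid $E':=\{q:q^T(I-W)q\le1-\theta\}$ contains the $q_k$. Since $W$ is traceless and $\|W\|=o(1)$,

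$$\log\frac{\operatorname{vol}E'}{\operatorname{vol}\mathbb B}=\frac d2\log(1-\theta)-\frac12\log\det(I-W)\le-\frac{\theta d}2+(1+o(1))\frac{\theta d}4.$$

Write $E(C)=\{q:q^TVq\le1\}$. Then $\operatorname{tr}VR\le d$, so $\det V\det R\le1$. Since $\|R-I\|=o(1)$,

$$\log\frac{\operatorname{vol}E(C)}{\operatorname{vol}\mathbb B}\ge\frac12\log\det R\ge-\frac12\|R-I\|_F^2\ge-\frac{\theta d}L.$$

Subtracting gives (b). Finally, all the $o(1)$ terms are as small as required once $K/d$ and $d^2/K$ exceed some $A=A(\eta)$. □

## 6 Contact Points

Let $\kappa_E(d,\lambda)$ be the least $K$ such that every convex body in $\mathbb R^d$ is within $\lambda$ of a body $H$ having at most $K$ contact points with $E(H)$. Define $\kappa_J(d,\lambda)$ in the same way, using $J(H)$.

**Theorem 6.1.** *For every $\lambda>1$,*

$$\kappa_E(d,\lambda)\le\frac{d+1}{1-\lambda^{-2}},\qquad\kappa_J(d,\lambda)\le7d+\frac{4d}{\lambda-1}.$$

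*For either ellipsoid, a symmetric body is within $\lambda$ of a symmetric body with at most $1+(d-1)/(1-\lambda^{-2})$ pairs of contact points.*

*Proof.* Let $K:=\lfloor(d+1)/(1-\lambda^{-2})\rfloor$, so that $(K+1)/(K-d)<\lambda^2$. Given a body $C$, take $X'\subset C$ from Theorem 3.1. Let $c\in\operatorname{conv}X'$ be the center of $E(X')$. The body $C':=c+(C-c)/\lambda$ lies in the interior of $E(X')$. Put

$$H:=\operatorname{conv}(X'\cup C').$$

Then $C'\subset H\subset C$. Since $X'\subset H\subset E(X')$, we have $E(H)=E(X')$. A contact point is an extreme point of this ellipsoid, and so belongs to $X'\cup C'$. It is not in $C'$, so it is in $X'$.

The symmetric case is the same, using the second part of Theorem 3.1. Polarity transfers it to inscribed ellipsoids.

For $\kappa_J$, let $K:=\lfloor7d+4d/(\lambda-1)\rfloor$. We may choose $\lambda'$ with $(K+1-3d)/(K+1-7d)<\lambda'<\lambda$. Take a polytope $Q$ within $\lambda/\lambda'$ of $C$, take $N$ from Theorem 4.1, and let $c$ be the center of $J(Q_N)$. Then $J(Q_N)$ lies in the interior of $Q':=c+\lambda'(Q-c)$. The body $H:=Q_N\cap Q'$ satisfies $Q\subset H\subset Q'$ and $J(H)=J(Q_N)$. Its contact points lie on facets of $Q_N$, with at most one on each. □

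For large $\lambda$ the first bound is $(d+1)(1+O(\lambda^{-2}))$. So the excess $cd/\lambda^2$ in Rudelson's lower bound has the correct order. For $\lambda$ near one, the matching lower bound comes from §5.

**Theorem 6.2.** *For $0<\epsilon\le1$, both $\kappa_E(d,1+\epsilon)$ and $\kappa_J(d,1+\epsilon)$ are $\Theta(\min\{d/\epsilon,d^2\})$, with absolute constants. As $\epsilon\to0$ and $\epsilon d\to\infty$,*

$$\kappa_E(d,1+\epsilon)=(1+o(1))\,\frac d{2\epsilon}.$$

*Proof.* The upper bounds in terms of $d/\epsilon$ are Theorem 6.1. The same constructions, applied to the at most $d(d+3)/2$ points of John's criterion, give the bound $O(d^2)$.

For the lower bounds, take $C$ from Theorem 5.1.

Suppose $H$ is within $\lambda$ of $C$, and has at most $K$ contact points $q_k$ with $E(H)$. After an affine map, $t+C/\lambda\subset H\subset C$. By John's criterion, $E(H)$ has the form (6), where $c$ and $\Sigma$ are the mean and covariance of some weights $x$ on the $q_k$. For $v\in C$, both $t+v/\lambda$ and $t-v/\lambda$ lie in $E(H)$, and so $v^T\Sigma^{-1}v\le\lambda^2d$. Since $M=\Sigma+cc^T\succeq\Sigma$, Theorem 5.1(a) gives

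$$\lambda^2\ge1+(1-\eta)\,d/K. \tag{9}$$

Next suppose $H$ is within $\lambda$ of the polar body $C^\circ$, and has at most $K$ contact points with $J(H)$. After an affine map, $C^\circ\subset H\subset t+\lambda C^\circ$. The supporting halfspaces at the contact points contain $C^\circ$, so they have the form $\{p:q_k^Tp\le1\}$ with $q_k\in C$. By John's criterion, $J(H)$ is also the largest ellipsoid in their intersection. That intersection contains the polar of the ellipsoid $E'$ of Theorem 5.1(b). Hence

$$\operatorname{vol}(E')^\circ\le\operatorname{vol}J(H)\le\lambda^d\operatorname{vol}J(C^\circ)=\lambda^d\operatorname{vol}E(C)^\circ.$$

Thus $\lambda^d\ge\operatorname{vol}E(C)/\operatorname{vol}E'$, and

$$\lambda\ge1+(1-\eta)\,d/(4K). \tag{10}$$

For the asymptotic formula, fix $\eta<1/2$ and take $K:=\lfloor(1-2\eta)d/(2\epsilon)\rfloor$. Eventually $Ad\le K\le d^2/A$, and (9) fails for $\lambda=1+\epsilon$. So $\kappa_E>K$, and $\eta$ is arbitrary.

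For the order of magnitude, take $\eta=1/2$ and $K:=\lfloor\min\{d/(9\epsilon),d^2/A\}\rfloor$. If $K\ge Ad$, then both (9) and (10) fail for $\lambda=1+\epsilon$, so $\kappa_E,\kappa_J>K$. If $K<Ad$, it is enough that (1) always requires at least $d+1$ contact points. □

## 7 Conclusions

The exchange algorithm gives exactly optimal coresets for balls, and for ellipsoids whenever the corresponding frames exist. The reason is the same in both cases: the dual objective is a polynomial with nonnegative coefficients, and only its degree enters the bound.

Two constants are not determined here. For inscribed ellipsoids of non-symmetric bodies, the leading constant in front of $d/\epsilon$ is only placed between $1/4$ and $4$. Also, for pairs $(d,K)$ that admit no equiangular tight frame, Theorems 3.1 and 5.1 give the worst dilation only asymptotically, in the range $d\ll K\ll d^2$.
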